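# Jensen's inequality for the Tukey median under nearly symmetric marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Tukey median of depth $\alpha$ satisfies Jensen's inequality with the $(1-\alpha)$-quantile on the right-hand side, and this level cannot be lowered. We consider distributions on $\mathbb R^d$ that give no mass to hyperplanes and whose $k$-dimensional linear images all have a point of depth at least $1/2-\varepsilon$, where $2\le k\le d$ and $0<\varepsilon\le1/4$. We prove that the guaranteed depth is of exact order $\min\{1,k\log(1/\varepsilon)/d\}$, provided that $k\log(1/\varepsilon)\le\sqrt d$ or $k\ge\log d$. We also answer two questions of Kwiecien and Gather and give a counterexample to their inequality for the infimum of the median set.

*Key words:* Tukey depth; Jensen's inequality; Halfspace symmetry; Marginals; Stability

## 1 Introduction

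Let $X$ be a random vector in $\mathbb R^d$ with distribution $P$, and let $f$ be convex. For $d=1$, Merkle (2005) proved a version of $f(E(X))\le E(f(X))$ for medians. In higher dimensions a quantile appears. If $m$ is a Tukey median and $\alpha(P)$ is its depth, then

$$f(m)\le Q_{1-\alpha(P)}(f(X)),\tag{1}$$

where $Q_\delta$ is the largest $\delta$-quantile (Baljozović and Merkle, 2007; Merkle, 2010). Without further assumptions the best bound on the depth is $\alpha(P)\ge1/(d+1)$ (Rado, 1946).

Kwiecien and Gather (2007) obtain the largest median on the right of (1) under the condition $\delta_{min}(P)=1/2$. This means $\alpha(P)\ge1/2$ and is known as halfspace symmetry (Zuo and Serfling, 2000). They ask whether the condition is necessary, and whether it suffices for an inequality between gravity points. They also point to the use of sufficient conditions that are easier to check.

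Low-dimensional marginals are a natural source of such conditions. By Lemma 2.5 of their paper, halfspace symmetry passes to linear images. Conversely, suppose that all planar images are halfspace symmetric and that medians of linear forms are unique. Then the median of $u\cdot X$ is linear in $u$, so $P$ is halfspace symmetric. However, symmetry can only be checked up to a tolerance $\varepsilon$.

We determine what such a check is worth for distributions that give no mass to hyperplanes. In the ranges stated in the abstract, checking *all* $k$-dimensional images improves Rado's bound by a factor of order $\min\{d,k\log(1/\varepsilon)\}$, and by no more. For example, if $k\ge\log d$, a level in (1) bounded away from $1$ is guaranteed precisely when $\varepsilon$ is exponentially small in $d/k$.

A union bound accounts for the factor $k$. The main work is to gain the factor $\log(1/\varepsilon)$, already for $k=2$. The closest earlier results known to us concern the *most* symmetric marginal of a distribution (Klartag, 2010; Magazinov and Pór, 2018). They do not infer depth of $P$ from depth of its marginals.

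Section 2 collects the definitions and the lemmas. Section 3 contains the theorem, the matching example and the answers to the two questions. Section 4 describes the limits of the result.

## 2 Notation and preliminaries

We call $P$ *continuous* if it gives no mass to hyperplanes. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

**Definition 2.1** *The depth $HD(x;P)$ is the infimum of $P(H)$ over all closed halfspaces $H\ni x$. Put*

$$\alpha(P):=\max_x HD(x;P),\qquad \alpha_k(P):=\inf\{\alpha(P^L)\ ;\ L:\mathbb R^d\to\mathbb R^k\text{ linear}\},$$

$$\Phi(d,k,\varepsilon):=\inf\{\alpha(P)\ ;\ P\text{ continuous on }\mathbb R^d,\ \alpha_k(P)\ge 1/2-\varepsilon\},$$

*where $P^L$ is the distribution of $L(X)$.*

The maximum is attained (Rousseeuw and Ruts, 1999). The maximizers form the set $Med(P)$ of Tukey medians, whose gravity point is $GMed(P)$. We write $Q_\delta(Z):=\sup\{t\ ;\ \Pr(Z\ge t)\ge1-\delta\}$.

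**Lemma 2.1** *Let $0<\delta<1$. The inequality $f(m)\le Q_\delta(f(X))$ holds for all convex $f:\mathbb R^d\to\mathbb R$ if and only if $HD(m;P)\ge1-\delta$.*

*Proof.* The inequality says that $P(f\ge f(m))\ge1-\delta$. Since $f$ has a subgradient at $m$, the set $\{f\ge f(m)\}$ contains a closed halfspace with $m$ on its boundary. Every such halfspace arises from a linear $f$. □

Thus $1-\Phi(d,k,\varepsilon)$ is the best level in Jensen's inequality that the marginals guarantee.

**For the rest of this section, $P$ is continuous, $k\ge2$, $0<\varepsilon\le1/4$ and $\alpha_k(P)\ge1/2-\varepsilon$.** We put $\Lambda:=\log(1/\varepsilon)$.

**Definition 2.2** *A* form *is a random variable $U=\ell(X)$ with $\ell$ affine. It is* negative *if $\Pr(U\le0)>1/2+\varepsilon$. We write $U\succeq0$ for the event that $U$ is at least the midpoint of its median interval, and $U\succeq V$ for $U-V\succeq0$.*

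At least one of $U\succeq0$ and $-U\succeq0$ always occurs, and $U\succeq0$ implies $tU\succeq0$ for $t\ge0$. A nonconstant form has no atoms, so $\Pr(U\succeq0)=1/2$. Consequently,

$$\Pr(U\succeq0,\ U\le0)>\varepsilon\quad\Longrightarrow\quad U\text{ is negative}.\tag{2}$$

This implication is also true for constant forms.

**Lemma 2.2**

*a) No positive constant is a sum of at most $k+1$ negative forms.*

*b) If $\alpha(P)<\rho<1$, then $1$ is a sum of at most $d+1$ nonconstant forms $Y_i$ with $\Pr(Y_i>0)<\rho$.*

*c) For fixed forms $U,V$, the addition rule*

$$U\succeq0,\ V\succeq0\ \Longrightarrow\ U+V\succeq0$$

*fails with probability at most $3\varepsilon$.*

*Proof.* a) The zero form is negative, so suppose that $U_0,\dots,U_k$ are negative with a positive constant sum. The distribution of $(U_1,\dots,U_k)$ has a point $z$ of depth at least $1/2-\varepsilon$. Negativity of $U_i$ forces $z_i\le0$. Hence

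$$\Pr(U_0>0)\ge\Pr(U_1+\dots+U_k\le0)\ge1/2-\varepsilon,$$

a contradiction.

b) The open halfspaces of mass less than $\rho$ cover $\mathbb R^d$, and $2d$ of them cover the complement of a large cube. By compactness and Helly's theorem, at most $d+1$ of them, say $\{\ell_i>0\}$, cover $\mathbb R^d$. By Farkas' lemma a nonnegative combination of the $\ell_i$ equals $1$. Its nonzero terms give the $Y_i$.

c) The rule always holds if one of $U,V,U+V$ is constant. Otherwise take a point $(z_1,z_2)$ of depth at least $1/2-\varepsilon$ for $(U,V)$. The events $U\ge z_1$ and $U\succeq0$ are nested, and their probabilities differ by at most $\varepsilon$. The same holds for $V$ with $z_2$, and for $U+V$ with $z_1+z_2$. □

The addition rule may fail somewhere for every outcome. Still, $\succeq$ can be represented by one random vector at a cost polynomial in the number of forms. Given $W\in\mathbb R^n$, we call $u\ne0$ *clearly positive* for $W$ if

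$$u\cdot W\ge n^{-3}\,\|u\|_\infty\max_{i:\,u_i\ne0}|W_i|.$$

**Lemma 2.3** *Let $Y=(Y_1,\dots,Y_n)$ consist of $n\ge2$ nonconstant forms. There is a random vector $W=W(X)$ with nonzero coordinates such that, for every fixed $u$,*

$$\Pr(u\text{ is clearly positive for }W,\text{ but }u\cdot Y\succeq0\text{ fails})\le n^{C_0}\varepsilon.$$

*Here $C_0$ is an absolute constant.*

*Proof.* Put $q:=2n^5$ and $\Gamma_0:=q^{-2}\mathbb Z\cap[-n,n]$. Let $\mathcal V_0$ consist of the forms $sY_i+tY_j$ with $s,t\in\Gamma_0$. If the addition rule fails for some pair in $\mathcal V_0$, put $W:=(1,\dots,1)$.

Otherwise choose $F_i=\pm Y_i$ with $F_i\succeq0$, and give $W_i$ the chosen sign. The relation $\succeq$ is total and transitive on the $F_i$. Sort them as $F_{(1)}\succeq\dots\succeq F_{(n)}$. Let $r_i$ be the least element of $\{1/q,2/q,\dots,1\}$ with $r_iF_{(i)}\succeq F_{(i+1)}$. Then

$$r_iF_{(i)}\succeq F_{(i+1)}\succeq(r_i-1/q)F_{(i)}.$$

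Put $|W_{(1)}|:=1$ and $|W_{(i+1)}|:=r_i|W_{(i)}|$. For $j\le i$ there are multiples $t^\pm\in[0,1]$ of $1/q$ with

$$t^+F_{(j)}\succeq F_{(i)}\succeq t^-F_{(j)},\qquad \Bigl|t^\pm-|W_{(i)}/W_{(j)}|\Bigr|\le 2(i-j)/q.\tag{3}$$

This follows by induction on $i$: round $r_it^+$ up and $(r_i-1/q)t^-$ down to multiples of $1/q$. Only additions within $\mathcal V_0$ are used.

Now fix $u$, scaled so that $\|u\|_\infty=1$. Put $\Gamma:=\{s+u_it\ ;\ s,t\in\Gamma_0,\ i\le n\}$. Let $\mathcal V\supset\mathcal V_0$ consist of all forms $sY_i+tY_j$ and $\sum_{i\le l}u_iY_i+tY_j$ with $s,t\in\Gamma$. This deterministic set has polynomial size in $n$. By Lemma 2.2 c), the addition rule holds for all pairs in $\mathcal V$ outside an event of probability at most $n^{C_0}\varepsilon$.

Assume that it holds and that $u$ is clearly positive. Let $j$ be the first index of the support of $u$ in the sorted order. Multiplying (3) by $|u_i|$ and rounding, we get multiples $t_i\in[-1,1]$ of $1/q$ with

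$$u_iY_i\succeq t_iF_j,\qquad t_i\ge u_iW_i/|W_j|-2n/q.$$

Here $t_i=0$ if $u_i=0$. Adding in the original order of the indices gives $u\cdot Y\succeq(\sum_it_i)F_j$. Since $\sum_it_i\ge n^{-3}-2n^2/q=0$, one more addition gives $u\cdot Y\succeq0$. □

We will test $W$ against a sparse random vector $\xi\in\mathbb R^n$, depending on a parameter $M\ge1$. Let $T$ be standard exponential. Given $T$, the $\xi_i$ are independent, and each is a sum of a Poisson$(T/M)$ number of independent standard exponentials. Direct computation gives

$$\Pr(\xi_i\ne0)\le E\xi_i=\frac1M,\quad \Pr(\xi=0)=\frac M{M+n},\quad E(\xi\cdot z)^2=\frac{2\|z\|^2}M+2\Bigl(\frac{\sum_iz_i}M\Bigr)^2,\tag{4}$$

and

$$Ee^{\mathrm it\,\xi\cdot z}=\frac1{1+A_z(t)-\mathrm iB_z(t)},\tag{5}$$

where

$$A_z(t):=\frac1M\sum_i\frac{t^2z_i^2}{1+t^2z_i^2},\qquad B_z(t):=\frac1M\sum_i\frac{tz_i}{1+t^2z_i^2}.$$

Put $\beta(z):=E\operatorname{sgn}(\xi\cdot z)$. The next lemma is modelled on the behaviour of Lévy processes with one-sided jumps at an exponential time (see Bertoin, 1996, Chapter VII). We prove it directly.

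Below, $\gamma>0$ is a sufficiently small absolute constant. The constants in $O(\cdot)$ are absolute and do not depend on $\gamma$.

**Definition 2.3** *Let $z$ have more than $\gamma^{-4}M$ nonzero coordinates. Let $y$ be the positive multiple of $z$ with $A_y(1)=\gamma^{-4}$, and put*

$$S_0:=\{i\ ;\ y_i<-\gamma^5\},\qquad D:=\frac1M\sum_{i\notin S_0}y_i.$$

*We say that $z$ is of* type I *if $D\ge\gamma$, and of* type II *if $D<\gamma$ and $\beta(z)\ge-\sqrt\gamma$.*

The normalization gives $|S_0|\le2\gamma^{-14}M$.

**Lemma 2.4** *Let $z$ be as in Definition 2.3.*

*a) If $z$ is not of type I, then $\beta(z)\le O(\gamma)$.*

*b) Let $z$ be of type II. Let $v$ be its positive multiple with $A_v(1)=1$, let $R:=\{i\ ;\ |v_i|>1\}$, and let $w$ be $v$ with the coordinates in $R$ replaced by $0$. Then*

$$|R|+\Bigl|\sum_iw_i\Bigr|+\sum_i|w_i|^3+\bigl|\|w\|^2-M\bigr|=O(\sqrt\gamma\,M).\tag{6}$$

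*c) If $z,z'$ are of type II and the corresponding vectors satisfy $\|w-w'\|^2\le M/1000$, then*

$$\Pr\bigl(\operatorname{sgn}(\xi\cdot z)\ne\operatorname{sgn}(\xi\cdot z')\bigr)\le1/3.$$

*Proof.* a) Write $A=A_y$, $B=B_y$ and $\zeta=\xi\cdot y$. Since $A(t)\ge\gamma^{-4}\min\{t^2,1\}$, formula (5) gives

$$E\frac1{1+\zeta^2}=\int_0^\infty e^{-t}E\cos(t\zeta)\,dt\le\int_0^\infty\frac{e^{-t}\,dt}{1+A(t)}=O(\gamma^2).$$

Moreover, $|\operatorname{sgn}\zeta-\frac2\pi\arctan\zeta|\le(1+\zeta^2)^{-1/2}$ and $\arctan\zeta=\int_0^\infty e^{-t}\sin(t\zeta)\,dt/t$. Hence

$$\beta(z)=\frac2\pi\int_0^\infty\frac{e^{-t}B(t)}{(1+A(t))^2+B(t)^2}\,\frac{dt}t+O(\gamma).$$

We decompose $B=h-g$, where

$$g(t):=(\gamma-D)t+\frac1M\sum_{y_i>0}\frac{t^3y_i^3}{1+t^2y_i^2}+\frac1M\sum_{i\in S_0}\frac{t|y_i|}{1+t^2y_i^2},$$

$$h(t):=\gamma t+\frac1M\sum_{-\gamma^5\le y_i<0}\frac{t^3|y_i|^3}{1+t^2y_i^2}.$$

We have $g\ge0$ because $D<\gamma$. Also $0\le h(t)\le\gamma t+2\gamma t^3$, because $\sum_{|y_i|\le1}y_i^2\le2\gamma^{-4}M$. Therefore

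$$\beta(z)\le O(\gamma)-\frac2\pi I,\qquad I:=\int_0^\infty\frac{e^{-t}g(t)}{(1+A(t))^2+B(t)^2}\,\frac{dt}t\ge0.$$

b) Now $I=O(\sqrt\gamma)$. Write $v=t_1y$, so that $A(t_1)=1$ and $t_1\le\gamma^2$. At every $t\le t_1$ with $g(t)\le1$, we have $(1+A(t))^2+B(t)^2\le5$.

Suppose that $g$ reaches $1$ on $[0,t_1]$, for the first time at $t_0$. Since $g(\lambda t)\ge\lambda^3g(t)$ for $0\le\lambda\le1$, we have $1/8\le g\le1$ on $[t_0/2,t_0]$. This bounds $I$ below by an absolute constant, which is impossible for small $\gamma$.

Thus $g<1$ on $[0,t_1]$, and $\int_0^{t_1}g(t)\,dt/t=O(\sqrt\gamma)$. Evaluating this integral gives

$$(\gamma-D)t_1M+\sum_{v_i>0}(v_i-\arctan v_i)+\sum_{i\in S_0}\arctan|v_i|=O(\sqrt\gamma\,M).$$

All terms are nonnegative, and $x-\arctan x\ge\min\{x,x^3\}/6$ for $x\ge0$. So each of

$$\Bigl|\sum_{i\notin S_0}v_i\Bigr|=|D|t_1M,\quad\sum_{v_i>1}v_i,\quad\sum_{0<v_i\le1}v_i^3,\quad|S_0\cap R|,\quad\sum_{i\in S_0\setminus R}|v_i|$$

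is $O(\sqrt\gamma M)$. The negative coordinates outside $S_0$ satisfy $|v_i|\le\gamma^7$, and their squares sum to at most $2M$. This bounds the first three terms of (6). The fourth follows from $\sum_iv_i^2/(1+v_i^2)=M$.

c) By (5) and (6), the characteristic function of $\xi\cdot w$ at each $t$ tends to $1/(1+t^2)$ as $\gamma\to0$, uniformly in $n$, $M$ and $z$. The limit law has density $e^{-|x|}/2$. Hence

$$\Pr(|\xi\cdot w|\le1/10)\le1/10+o(1).$$

By (4), (6) and Markov's inequality,

$$\Pr(|\xi\cdot(w-w')|>1/10)\le1/5+o(1).$$

Finally, $\xi$ vanishes on $R\cup R'$ with probability $1-o(1)$. The signs therefore differ with probability at most $3/10+o(1)$. □

The main step removes two negative forms from a long sum and leaves a much shorter sum.

**Lemma 2.5** *There is an absolute constant $K\ge1$ with the following property. Let $Y_1,\dots,Y_n$ be nonconstant forms with $\Pr(Y_i>0)\le\rho$, and suppose that*

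$$\rho n+\log n\le\Lambda/K.\tag{7}$$

*Then $\sum_iY_i=U+U'+\sum_{i\in J}\lambda_iY_i$, where $U,U'$ are negative forms, $\lambda_i>0$ and $|J|\le K\rho n$.*

*Proof.* We fix $\gamma$ first and then take $K$ large. If $\rho n<1/4$, the whole sum is negative by the union bound. So let $\rho n\ge1/4$, and put

$$M:=\gamma^{-10}\rho n\ge\gamma^{-10}/4.$$

If $n\le\gamma^{-6}M$, take $U=U'=0$. So let $n>\gamma^{-6}M$. By (7), $\Lambda\ge K/4$, and for large $K$,

$$n^{C_0}\varepsilon\le\varepsilon^{2/3}\le\gamma.\tag{8}$$

Let $W$ be given by Lemma 2.3. Put $\Pi:=\{i\ ;\ Y_i>0\}$, so that $E|\Pi|\le\gamma^{10}M$. Let $Z$ be $W$ with the coordinates in $\Pi$ replaced by $0$. Primes will refer to an independent copy $X'$ of $X$, and $\xi$ is independent of both.

*Step 1: two cases.* We claim that

$$\Pr\bigl(\operatorname{sgn}(\xi\cdot Z)\ne\sigma\bigr)=O(\gamma),\tag{9}$$

where $\sigma=1$ if $\xi\cdot Y\succeq0$ and $\sigma=-1$ otherwise. The median defining $\succeq$ is taken for fixed $\xi$.

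By (4), the probability that $\xi=0$, or that its support meets $\Pi$, is $O(\gamma)$. Given the Poisson counts, the nonzero $\xi_i$ are independent and have densities bounded by $1$. Hence $|\xi\cdot W|<n^{-1}\max_{\xi_i\ne0}|W_i|$ has probability at most $2/n$. Also $\Pr(\|\xi\|_\infty>n^2)\le1/n$. Outside these events, $\xi$ or $-\xi$ is clearly positive. For almost every $\xi\ne0$ the form $\xi\cdot Y$ is nonconstant. Lemma 2.3 and (8) now give (9).

For such $\xi$, the signs $\sigma,\sigma'$ are independent and uniform. Therefore

$$E\beta(Z)=O(\gamma),\qquad\Pr\bigl(\operatorname{sgn}(\xi\cdot Z)\ne\operatorname{sgn}(\xi\cdot Z')\bigr)\ge1/2-O(\gamma).\tag{10}$$

Call $X$ *regular* if $|\Pi|\le\gamma M$. This fails with probability at most $\gamma$, and Definition 2.3 applies to $Z$ when $X$ is regular.

*Case I: with probability at least $\gamma$, $X$ is regular and $Z$ is of type I.* Call these outcomes *admissible*. For them put

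$$v:=y,\qquad S:=S_0\cup\Pi,\qquad\mu:=\sum_{i\notin S}v_i.$$

Let $\mathcal E$ be the event that $X$ and $X'$ are both admissible.

*Case II: otherwise.* By Lemma 2.4 a), the positive part of $\beta(Z)$ has mean $O(\gamma)$. By (10), so does its negative part. Hence, with probability $1-O(\sqrt\gamma)$, $X$ is regular and $Z$ is of type II. Call these outcomes admissible. For them take $v,w,R$ from Lemma 2.4 b), and put

$$S:=R\cup\Pi,\qquad\mu:=\gamma M.$$

Let $\mathcal E$ be the event that $X,X'$ are admissible and $\|w-w'\|^2>M/1000$. By Lemma 2.4 c) and (10), $\Pr(\mathcal E)\ge1/6-O(\sqrt\gamma)$.

In both cases $\Pr(\mathcal E)\ge\gamma^2$. For admissible $X$ put

$$H:=S\cup\{i\ ;\ |v_i|>\gamma^{16}\},$$

and otherwise put $H:=\emptyset$. Since $A_v(1)\le\gamma^{-4}$, every admissible outcome satisfies

$$|S|\le3\gamma^{-14}M,\quad|H|\le3\gamma^{-36}M,\quad\mu\ge\gamma M,\quad\max_{i\notin S}|v_i|\le2n\mu.\tag{11}$$

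In Case I, the last bound holds because the coordinates outside $S$ are at least $-1$ and sum to $\mu\ge1$.

*Step 2: sharing the coordinates.* From now on $K_1,K_2,\dots$ depend only on $\gamma$. Fix an outcome in $\mathcal E$. Call $p\in\{0,\frac12,1\}^n$ *suitable* if

$$\sum_{i\notin S}p_iv_i\ge\mu/4\qquad\text{and}\qquad\sum_{i\notin S'}(1-p_i)v_i'\ge\mu'/4.\tag{12}$$

We show that at least $e^{-K_1M}3^n$ vectors are suitable.

In Case I, put $p_i=1/2$ on $H\cup H'$ and choose the other coordinates independently and uniformly. The sums in (12) have means $\mu/2$ and $\mu'/2$, and variances at most $2\gamma^{-4}M$. By Chebyshev's inequality, (12) fails with probability $O(\gamma^{-6}/M)\le1/2$. So at least $\frac12\,3^{n-|H\cup H'|}$ vectors are suitable.

In Case II, the sums in (12) are $\sum p_iw_i$ and $\sum(1-p_i)w'_i$. Put $\Delta:=w-w'$, so that $|\Delta_i|\le2$. Let the $p_i$ be independent and take the values $0,\frac12,1$ with probabilities

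$$\tfrac13-\tfrac16\Delta_i,\qquad\tfrac13,\qquad\tfrac13+\tfrac16\Delta_i.$$

Then $Ep_i=\frac12+\frac16\Delta_i$. By (6), both sums have mean

$$\|\Delta\|^2/12+O(\sqrt\gamma M)\ge M/20000$$

and variance at most $2M$. So (12) holds with probability at least $1/2$. The density of this law with respect to the uniform law has second moment $\prod_i(1+\Delta_i^2/6)\le e^M$. By the Cauchy–Schwarz inequality, at least $\frac14e^{-M}3^n$ vectors are suitable.

*Step 3: avoiding the exceptional coordinates.* Put $J^*:=H\cap H'$. Given a suitable $p$, change it to $0$ on $S\setminus J^*$ and to $1$ on $S'\setminus J^*$. These two sets are disjoint. Call the result $\tilde p$, and put

$$u_i:=\tilde p_i\,\mathbf 1\{i\notin S\},\qquad u'_i:=(1-\tilde p_i)\,\mathbf 1\{i\notin S'\}.$$

Then

$$u,u'\in\{0,\tfrac12,1\}^n,\qquad u_i+u_i'=1\ \ (i\notin J^*),\qquad u_i+u'_i\le1\ \ (i\in J^*).\tag{13}$$

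The set $S'\setminus J^*$ is disjoint from $H$. By (11) and (12),

$$u\cdot v\ge\mu/4-\gamma^{16}|S'|\ge\mu/8.$$

On the support of $u$, the vector $v$ is a positive multiple of $W$. By the last bound in (11), $u$ is clearly positive for $W$. It also vanishes on $\Pi$. Likewise, $u'$ is clearly positive for $W'$ and vanishes on $\Pi'$. Call a pair with these four properties *successful*.

The map $p\mapsto(u,u')$ is at most $3^{|S\cup S'|}$-to-one, and $3^n2^{|J^*|}$ pairs satisfy (13). Hence, on $\mathcal E$, a proportion at least $e^{-K_2M}$ of these pairs is successful.

*Step 4: a deterministic choice.* Put $\pi_i:=\Pr(i\in H)$. By independence, $\Pr(i\in J^*)=\pi_i^2$. The entropy of an indicator with mean $x$ is at most $2\sqrt x$. So the entropy of the random set $J^*$ is at most

$$2\sum_i\pi_i\le6\gamma^{-36}M.$$

By Markov's inequality, the values of $J^*$ that have probability less than $\exp(-12\gamma^{-38}M)$ carry total probability at most $\gamma^2/2$. There are at most $\exp(12\gamma^{-38}M)$ other values. Thus some fixed set $J_0$ satisfies

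$$\Pr(\mathcal E,\ J^*=J_0)\ge e^{-K_3M}.$$

By (11), $|J_0|\le3\gamma^{-36}M\le K\rho n$.

Averaging over the pairs that satisfy (13) for $J_0$, we find a fixed pair $(u,u')$ that is successful with probability at least $e^{-K_4M}$. By (7), this is at least $\varepsilon^{1/3}$ for large $K$. Success implies $u\cdot Y\le0$, since $u$ is nonnegative and vanishes on $\Pi$. Lemma 2.3 and (8) give

$$\Pr(u\cdot Y\succeq0,\ u\cdot Y\le0)\ge\varepsilon^{1/3}-\varepsilon^{2/3}>\varepsilon.$$

By (2), $U:=u\cdot Y$ is negative, and the same argument applies to $U':=u'\cdot Y$. The remainder is $\sum_{i\in J_0}(1-u_i-u_i')Y_i$, from which we omit the zero terms. □

## 3 The main theorem and examples

**Theorem 3.1** *There is an absolute constant $c>0$ such that, for $2\le k\le d$ and $0<\varepsilon\le1/4$, with $r:=\max\{1,\lfloor k/4\rfloor\}$,*

$$c\,\min\Bigl\{\frac{k\log(1/\varepsilon)}d,\ d^{-1/(r+1)}\Bigr\}\ \le\ \Phi(d,k,\varepsilon)\ \le\ \min\Bigl\{\frac{k\log(1/\varepsilon)}d,\ \frac12\Bigr\}.\tag{14}$$

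*In particular, if $k\log(1/\varepsilon)\le\sqrt d$ or $k\ge\log d$, then $\Phi(d,k,\varepsilon)$ is within absolute constant factors of $\min\{1,k\log(1/\varepsilon)/d\}$.*

*Proof.* The last assertion follows from (14), because $d^{-1/(r+1)}$ is always at least $d^{-1/2}$, and is at least $e^{-4}$ if $k\ge\log d$. The upper bound is proved in Example 3.1. For the lower bound, let $P$ be continuous with $\alpha_k(P)\ge1/2-\varepsilon$.

We first show that

$$\alpha(P)\ge k/(8d).\tag{15}$$

Otherwise apply Lemma 2.2 b) with $\rho=k/(8d)$, and split the forms into $k+1$ blocks of size at most $\lceil(d+1)/(k+1)\rceil\le2d/k$. By the union bound every block sum is negative, contrary to Lemma 2.2 a).

By (15), we may assume that $\Lambda$ exceeds a large absolute constant $\Lambda_0$. Suppose that

$$\alpha(P)<\rho_0:=c\min\{k\Lambda/d,\ d^{-1/(r+1)}\}.$$

Take the forms of Lemma 2.2 b) and add them in blocks of at most $b:=\lceil1/(\Lambda\rho_0)\rceil$. This gives $N\le\lceil(d+1)/b\rceil$ forms, each positive with probability at most $\rho:=b\rho_0$.

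We have $\rho\ge1/\Lambda$, and $\rho\le2/\Lambda$ if $b>1$. For small $c$ and large $\Lambda_0$ it follows that $\rho\le1/(5K)$. A constant block sum is nonpositive. We discard such sums, and the total remains a positive constant. Moreover,

$$\frac{\rho N}\Lambda\le2ck+\frac1\Lambda,\qquad\rho N(K\rho)^r\le4cKk+\frac{2K}\Lambda.\tag{16}$$

The first bound follows from $\rho N\le2\rho_0d+\rho$. If $b>1$, the second follows from the first and $(K\rho)^r\le2K/\Lambda$. If $b=1$, then $\rho N(K\rho)^r\le2d\rho_0(K\rho_0)^r\le2c$.

Put $n_0:=\lfloor\Lambda/(2K\rho)\rfloor$. Then $\Lambda/(4K\rho)\le n_0\le\Lambda^2$, so (7) holds for all $n\le n_0$ if $\Lambda_0$ is large.

We perform $r$ rounds. In each round we split the current forms into as few blocks of size at most $n_0$ as possible and apply Lemma 2.5 to each block. We set aside its two negative forms and keep the forms $\lambda_iY_i$. These are again nonconstant and positive with probability at most $\rho$.

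After $j$ rounds at most $(K\rho)^jN\le2^{-j}N$ forms remain. Hence at most $2r+4N/n_0$ negative forms are set aside in total.

Finally we add the remaining forms in blocks of at most $\lfloor1/(5\rho)\rfloor\ge1/(10\rho)$. These block sums are negative by the union bound. A positive constant is now a sum of at most

$$2r+1+16K\frac{\rho N}\Lambda+10\rho N(K\rho)^r$$

negative forms. By (16), for small $c$ and large $\Lambda_0$ this bound is strictly less than $2r+1+k/2\le k+2$. This contradicts Lemma 2.2 a). □

**Example 3.1** *The upper bound in (14) holds even if the infimum is restricted to finite mixtures of nondegenerate normal distributions.*

*Proof.* A normal distribution gives the bound $1/2$. Put $s:=\lceil(k+1)\Lambda\rceil$, so that $2\le s\le2k\Lambda$. If $s>d+1$, then $k\Lambda/d>1/2$ and nothing remains to be proved.

Otherwise identify $\mathbb R^d$ with the hyperplane $\sum_ix_i=1$ in $\mathbb R^{d+1}$. Let $S$ be a uniformly chosen $s$-subset of $\{1,\dots,d+1\}$, and let $b_S$ be the centroid of the unit vectors $e_i$, $i\in S$. For large $\tau$ put

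$$X:=b_S+\tau G_S+\tau^{-1}G.$$

Given $S$, the vectors $G$ and $G_S$ are independent and standard normal. The first lives on the space $\sum_ix_i=0$, and the second on its subspace of vectors supported in $S$.

The halfspaces $\{x_i\ge1/(d+1)\}$ cover the hyperplane. As $\tau\to\infty$, the conditional probability of the $i$-th one tends to $1/2$ if $i\in S$, and to $0$ otherwise. Hence

$$\limsup_{\tau\to\infty}\alpha(P)\le\frac s{2(d+1)}<\frac{k\Lambda}d.$$

Let $L$ be an affine map to $\mathbb R^k$. By Rado's theorem there is a point $z$ such that every closed halfspace $H\ni z$ contains $L(e_i)$ for at least $(d+1)/(k+1)$ indices $i$. Fix such an $H$. The set $S$ misses all these indices with probability at most $(k/(k+1))^s\le\varepsilon$.

Suppose that $S$ contains such an index $i$. Replacing $b_S$ by $e_i$ changes the conditional law of $X$ by at most $1/\tau$ in total variation, because $e_i-b_S$ has norm at most $1$ and lies in the space of $G_S$. The new law is centrally symmetric about $e_i$, so it gives $L^{-1}(H)$ mass at least $1/2$. Thus

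$$\alpha_k(P)\ge(1-\varepsilon)(1/2-1/\tau)\ge1/2-\varepsilon$$

for $\tau\ge2/\varepsilon$. □

**Remark 3.1** Kwiecien and Gather ask whether $\delta_{min}(P)=1/2$ is necessary for $\sup f(Med(P))\le\sup Med(P^f)$ to hold for all continuous convex $f$. It is: apply Lemma 2.1 with $\delta=1/2$ to any $m\in Med(P)$.

**Example 3.2** *The condition $\delta_{min}(P)=1/2$ implies neither of the inequalities*

$$f(GMed(P))\le GMed(P^f),\qquad\inf f(Med(P))\le\inf Med(P^f),$$

*even for linear $f$ in the plane.*

*Proof.* Let $P$ be uniform on $(1,1)$, $(-2,-2)$, $(1,-1)$ and $(-2,2)$. The origin lies on both diagonals of this quadrilateral and has depth $1/2$. A point of depth greater than $1/4$ lies in all four triangles spanned by three of the points. Hence $Med(P)=\{0\}$. For $f(x)=x_1$ we have $f(0)=0$, whereas $Med(P^f)=[-2,1]$ and $GMed(P^f)=-1/2$. □

This answers their second question. It also shows that inequality (23) of their Theorem 3.1 is false as stated. The proof fails at their Lemma 2.3, because a halfspace containing an intersection of halfspaces need not contain any one of them.

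## 4 Discussion

For continuous distributions, and in the ranges of Theorem 3.1, the best level in Jensen's inequality that $k$-dimensional marginals can certify with tolerance $\varepsilon$ is

$$1-\Theta\bigl(\min\{1,k\log(1/\varepsilon)/d\}\bigr).$$

In particular, for fixed $k\ge2$ and $\varepsilon$ a fixed negative power of $d$, the guaranteed depth is of order $(\log d)/d$. Approximate symmetry of marginals is therefore no substitute for the exact hypothesis of Kwiecien and Gather in high dimensions.

The result has three limits. For small $k$ and very small $\varepsilon$, the second term in the lower bound takes over, and (14) no longer determines the order. The lower bound uses continuity through (2), Lemma 2.2 c) and (10), and we do not claim it for distributions that charge hyperplanes. Finally, our constant $c$ is very small, and the sharp constant in front of $k\log(1/\varepsilon)/d$ remains to be found.
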